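\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rpos}{\mathbb{R}_{\geq 0}}
\newcommand{\ru}{\bar{\rho}}
\newcommand{\rl}{\underline{\rho}}
\newcommand{\rlalph}{\underline{\rho}_{\alpha}}
\newcommand{\rualph}{\bar{\rho}_{\alpha}}
\newcommand{\alphb}{\bar{\alpha}}
\newcommand{\alphah}{\hat{\alpha}}
\newcommand{\alphaopt}{\alpha_{\mathrm{opt}}}
\newcommand{\epialph}{\varepsilon_{\alpha}}
\newcommand{\xialph}{\xi_{\alpha}}
\newcommand{\ga}{\nabla_x \alpha}

\title{\LARGE \bf
Single Funnel Control Under Multiple Time-Varying Output Constraints: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

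\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short analysis of the single funnel controller of Mehdifar, Lindemann, Bechlioulis, and Dimarogonas. Their setting is a fully actuated first-order system with positive definite input gain, whose output constraints satisfy coercivity, feasibility, and invexity assumptions. First, one compactness argument shows, under these assumptions alone, that the solution is global, bounded, and inside the funnel at all times. Next, the same argument bounds all closed-loop signals, provided that invexity also holds at the limit values of the constraint bounds. This proviso is automatic under each of the sufficient conditions for invexity in the original work, and it may be replaced by the time-uniform gradient bound on which the original proof relies. Finally, a scalar example shows that some proviso is needed: under the printed assumptions alone, the control input can be unbounded.
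\end{abstract}

\section{Introduction}

Funnel Control (FC) \cite{irs,bir} and Prescribed Performance Control (PPC) \cite{br} keep a tracking error between time-varying bounds without a model of the plant. Building on \cite{lvd}, Mehdifar, Lindemann, Bechlioulis, and Dimarogonas \cite{source} extended PPC to coupled output constraints. They merge the constraints into one scalar function $\alpha(t,x)$ and confine it to a single funnel by gradient feedback. Their main result \cite[Theorem 1]{source} states that the funnel is never left and that all closed-loop signals are bounded.

The proof in \cite{source} follows the two-phase scheme of \cite{br}. It appends a normalized error to the state, constructs a time-invariant domain through a properness argument, differentiates a barrier Lyapunov function of a transformed error, and invokes an ultimate boundedness theorem. Later works treat higher-order systems \cite{journal} and hard and soft constraints \cite{hardsoft} with modified controllers, and interpret PPC through reciprocal barrier functions \cite{namerikawa}.

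In this paper, we replace that scheme with one observation. A trajectory can approach the funnel boundary only if there are instants, closer and closer to the boundary, at which it is not moving inward. The feedback gain diverges along these instants, so the gradient of $\alpha$ must tend to zero. In the limit we obtain a critical point that is not a maximizer, which invexity forbids. The proof needs no augmented state, Lyapunov function, or boundedness theorem, and none of the lemmas of \cite{source}. Beyond elementary analysis, it uses only the existence and continuation theorem for differential equations.

Arguing directly with the distance to the boundary is a standard FC technique \cite{irs,bir}, and we take it from there. The closest works that we know of are \cite{lanza} and \cite{kirchhoff}. Lanza et al.\ \cite[Theorem 1 and Corollary 1]{lanza} apply the technique to a gradient feedback for ball-shaped funnels, where the gradient near the boundary is known explicitly. Kirchhoff \cite[Theorem 2.8 and Corollary 2.9]{kirchhoff} treats star-shaped funnels with a feedback directed at a known reference and, as we do, separates global existence from uniform bounds. Neither result covers the controller of \cite{source}. Our passage to limit values of the constraint bounds is in the spirit of limiting equations \cite{artstein}.

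We stress that one assertion of \cite[Theorem 1]{source} cannot be proved as printed, because it is false: the input need not be bounded on the infinite horizon (Section \ref{sec:counter}). Under the original assumptions, we prove global existence, satisfaction of the funnel constraint, and boundedness of the state and the output. We prove boundedness of the remaining signals under either of two additional conditions. One is invexity at the limit values of the constraint bounds, which holds in every case for which \cite{source} verifies invexity. The other is the time-uniform gradient bound that the proof in \cite{source} uses without assuming it.

\section{Problem Formulation}

We adopt the setting of \cite{source} and keep its numbering of Assumptions 1--5. The plant is
\begin{equation}\label{eq:sys}
\dot{x} = f(x) + g(x)u + w(t), \qquad y = h(x),
\end{equation}
with $x,u \in \R^n$, $y \in \R^m$, and $x(0)=x_0$. The maps $f$ and $g$ are locally Lipschitz, $h$ is $\mathcal{C}^2$, and $w$ is bounded and piecewise continuous. Solutions are locally absolutely continuous, and $\|\cdot\|$ is the Euclidean norm.

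\begin{assumption}\label{as:unknown}
The controller has no knowledge of $f$, $g$, or the bound on $w$.
\end{assumption}

\begin{assumption}\label{as:g}
$z^\top g(x) z > 0$ for all $x, z \in \R^n$ with $z \neq 0$.
\end{assumption}

The outputs should satisfy
\begin{equation}\label{eq:out}
\rl_\ell(t) < h_\ell(x) < \ru_\ell(t), \qquad \ell = 1,\ldots,m,
\end{equation}
from a prescribed time $T \geq 0$ on. For each $\ell$, one of the two bounds may be absent. Every bound that is present is a bounded $\mathcal{C}^1$ function on $\Rpos$ with bounded derivative.

\section{Main Results}

\subsection{The Scalar Variable}

Let $N$ be the number of bounds present in \eqref{eq:out}. Each of them is an inequality
\begin{equation*}
\psi_i(t,x) \coloneqq \phi_i(x) + r_i(t) > 0, \qquad i = 1,\ldots,N,
\end{equation*}
where $(\phi_i,r_i)$ equals $(h_\ell,-\rl_\ell)$ or $(-h_\ell,\ru_\ell)$. Thus time enters only through $r(t) \in \R^N$, and both $r$ and $\dot r$ are bounded. For $v \in \R^N$, put
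\begin{equation}\label{eq:A}
A(v,x) \coloneqq -\frac{1}{\nu} \ln \sum_{i=1}^N e^{-\nu(\phi_i(x)+v_i)},
\end{equation}
where $\nu>0$ is fixed. The scalar variable of \cite{source} is
\begin{equation*}
\alpha(t,x) \coloneqq A(r(t),x) \leq \alphb(t,x) \coloneqq \min_i \psi_i(t,x),
\end{equation*}
so $\alpha > 0$ implies \eqref{eq:out}. The function $A$ is $\mathcal{C}^2$. It increases in each $v_i$, and adding a constant to all $v_i$ adds that constant to $A$. Hence
\begin{equation}\label{eq:lip}
|A(v,x) - A(v',x)| \leq \|v-v'\| \quad \text{for all } v, v', x.
\end{equation}

\begin{assumption}\label{as:coercive}
For each $t \geq 0$, $\alphb(t,x) \to -\infty$ as $\|x\| \to \infty$.
\end{assumption}

In particular, $\alphaopt(t) \coloneqq \max_x \alpha(t,x)$ exists.

\begin{assumption}\label{as:feasible}
$\inf_{t \geq 0} \alphaopt(t) > 0$.
\end{assumption}

\subsection{The Single Funnel Constraint}
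\label{subsec:funnel}

The controller is meant to enforce
\begin{equation}\label{eq:funnel}
\rlalph(t) < \alpha(t,x(t)) < \rualph(t).
\end{equation}
Here $\rlalph$ and $\rualph$ are bounded Lipschitz functions such that, for some $\varsigma > 0$ and all $t \geq 0$,
\begin{equation}\label{eq:margin}
\rlalph(t) + \varsigma \leq \alphaopt(t) \leq \rualph(t) - \varsigma.
\end{equation}
These are the design requirements of \cite[Section III-B]{source}. The specific choice made there is a constant $\rualph > \sup_t \alphaopt(t)$ and a nondecreasing $\rlalph$ that starts below $\alpha(0,x_0)$ and equals a constant in $[0,\inf_t \alphaopt(t))$ for $t \geq T$. With that choice, \eqref{eq:funnel} implies \eqref{eq:out} for $t \geq T$. Assumption \ref{as:feasible} serves only to make such a choice possible.

\subsection{The Controller and Its Stability Analysis}

Denote the distances to the two funnel boundaries by
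\begin{equation*}
d(t,x) \coloneqq \alpha(t,x) - \rlalph(t), \quad b(t,x) \coloneqq \rualph(t) - \alpha(t,x).
\end{equation*}
In these terms, the normalized variable of \cite{source} is $\alphah = (d-b)/(d+b)$, and the other two controller signals are
\begin{equation}\label{eq:signals}
\begin{aligned}
\epialph &= \ln \frac{1+\alphah}{1-\alphah} = \ln \frac{d}{b}, \\
\xialph &= \frac{4}{(d+b)(1-\alphah^2)} = \frac{1}{d} + \frac{1}{b}.
\end{aligned}
\end{equation}
The control law $u = -k\, \xialph \epialph \ga$ of \cite{source}, with $k>0$, therefore reads
\begin{equation}\label{eq:u}
u = \kappa\, \ga, \qquad \kappa \coloneqq k \Big( \frac{1}{d} + \frac{1}{b} \Big) \ln \frac{b}{d}.
\end{equation}
By \eqref{eq:margin}, $b \geq \varsigma$ everywhere. Consequently, \eqref{eq:funnel} is equivalent to $d>0$, and
\begin{equation}\label{eq:gain}
\kappa \geq k/d \quad \text{whenever } 0 < d \leq \varsigma/3.
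\end{equation}

A differentiable function is called \textit{invex} if all of its critical points are global minimizers.

\begin{assumption}\label{as:invex}
$-\alpha(t,\cdot)$ is invex for each $t \geq 0$. Equivalently, $-A(v,\cdot)$ is invex for each $v \in r(\Rpos)$.
\end{assumption}

This completes the hypotheses of \cite{source}, whose theorem refers to ``Assumptions 1-6'' although only five are stated. The next assumption is ours, and it is needed only for bounds on the infinite horizon.

\begin{assumption}\label{as:limit}
$-A(v,\cdot)$ is invex for each $v$ in the closure of $r(\Rpos)$.
\end{assumption}

\begin{lemma}\label{lem:suff}
Each of the following conditions implies Assumptions \ref{as:invex} and \ref{as:limit}:\\
\textbf{I}. All $\psi_i$ are concave in $x$.\\
\textbf{II}. The Jacobian $J(x)$ of $h$ has rank $m$ for all $x$.\\
\textbf{III}. Assumption \ref{as:invex} holds and $r(\Rpos)$ is closed, as happens when $r$ is constant or periodic from some time on.
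\end{lemma}
\begin{proof}
See Appendix \ref{app:lemma}.
\end{proof}

\begin{remark}
Conditions I and II contain the two cases of \cite[Lemma 3]{source}. Hence Assumption \ref{as:limit} adds no restriction in those cases, which include both examples and the simulation of \cite{source}. Lemma \ref{lem:suff} is not used in the proof of the theorem below.
\end{remark}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:unknown}--\ref{as:invex} hold, let $\rlalph, \rualph$ be as in Subsection \ref{subsec:funnel} with $\rlalph(0) < \alpha(0,x_0) < \rualph(0)$, and let $k>0$.

\textbf{(a)} The closed loop \eqref{eq:sys}, \eqref{eq:u} has a unique solution on $\Rpos$, and \eqref{eq:funnel} holds for all $t \geq 0$. The signals $x$, $y$, $\alpha$, $\alphah$ are bounded on $\Rpos$, and $\epialph$, $\xialph$, $u$ are bounded on bounded intervals.

\textbf{(b)} Suppose in addition that Assumption \ref{as:limit} holds, or that there are $\mu, \eta > 0$ such that, for all $t \geq 0$,
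\begin{equation}\label{eq:uniform}
d(t,x(t)) \leq \eta \;\Longrightarrow\; \|\ga(t,x(t))\| \geq \mu.
\end{equation}
Then $\alpha(t,x(t))$ stays uniformly away from both funnel boundaries, and all closed-loop signals are bounded on $\Rpos$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:theorem}.
\end{proof}

\begin{remark}
The proof in \cite[Appendix IV]{source} deduces a lower bound on $\|\ga\|$ near the lower boundary from Assumption \ref{as:invex} and continuity. That deduction is valid on bounded time intervals, but the resulting estimate is then used for all $t \geq 0$, which amounts to \eqref{eq:uniform}. If \eqref{eq:uniform} is read as an implicit hypothesis of \cite{source}, then Theorem \ref{th:main} gives the whole of \cite[Theorem 1]{source}. If it is not, then the boundedness assertion fails, as we show next.
\end{remark}

\section{A Counterexample}
\label{sec:counter}

Consider the scalar plant
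\begin{equation}\label{eq:explant}
\dot x = c + u, \qquad x_0 = 0,
\end{equation}
with a constant drift $c>0$. Let $\delta(t) \coloneqq e^{-t}/4$ and
\begin{align*}
P(x) &\coloneqq 6x^4 - 16x^3 + 12x^2 + 1 \\
&\phantom{:}= 3 + 2(x-1)^3(3x+1).
\end{align*}
Impose two upper bounds $h_\ell(x) < \ru_\ell(t)$, given by
\begin{equation*}
h_{1,2}(x) = \ln\big(P(x) \pm x^2\big), \quad \ru_{1,2}(t) = \ln \frac{2(3+\sin t)}{1 \pm \delta(t)}.
\end{equation*}
The outputs are smooth, since $P(x) - x^2 = 1 + x^2(6x^2-16x+11) \geq 1$, and they tend to $+\infty$ with $|x|$. The functions $\ru_{1,2}$ and their derivatives are bounded. Thus Assumptions \ref{as:unknown}--\ref{as:coercive} hold. With $\nu = 1$, \eqref{eq:A} gives
\begin{equation}\label{eq:exalpha}
\begin{aligned}
\alpha(t,x) &= \ln \frac{3+\sin t}{P(x) + \delta(t) x^2}, \\
\ga(t,x) &= -\frac{2x\big(12(x-1)^2 + \delta(t)\big)}{P(x) + \delta(t) x^2}.
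\end{aligned}
\end{equation}
At every time, the only critical point is the global maximizer $x=0$, and $\alphaopt(t) = \ln(3+\sin t) \in [\ln 2, \ln 4]$. So Assumptions \ref{as:feasible} and \ref{as:invex} hold too. Since $\alpha(0,x_0) = \ln 3 > 0$, the design rule of \cite{source} allows $\rlalph = 0$ and $\rualph = 2$, which satisfy \eqref{eq:margin} with $\varsigma = 1/2$.

\begin{proposition}\label{prop:counter}
For every $k>0$ and all sufficiently large $c$, the input \eqref{eq:u} in this example is unbounded on $\Rpos$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

Assumption \ref{as:limit} fails here, because a second critical point appears at $x=1$ in the limit $\delta \to 0$. The edge of the set $\{x : \alpha(t,x) > 0\}$ sweeps past this point faster in each period, and it pushes the state ahead of it.

\section{Conclusions}

We analyzed the single funnel controller by showing that a trajectory approaching the funnel boundary produces a critical point that is not a maximizer. Under the assumptions of \cite{source}, this gives a global, bounded solution that satisfies the funnel constraint. Those assumptions do not ensure a bounded input. When invexity also holds at the limit values of the constraint bounds, the same argument bounds all closed-loop signals. We have not examined whether the argument extends to the higher-order designs of \cite{journal,hardsoft}.

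\begin{thebibliography}{99}

\bibitem{irs}
A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM: Control, Optimisation and Calculus of Variations}, vol. 7, pp. 471--493, 2002.

\bibitem{bir}
T. Berger, A. Ilchmann, and E. P. Ryan, ``Funnel control of nonlinear systems,'' \emph{Mathematics of Control, Signals, and Systems}, vol. 33, no. 1, pp. 151--194, 2021.

\bibitem{br}
C. P. Bechlioulis and G. A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol. 50, no. 4, pp. 1217--1226, 2014.

\bibitem{lvd}
L. Lindemann, C. K. Verginis, and D. V. Dimarogonas, ``Prescribed performance control for signal temporal logic specifications,'' in \emph{IEEE Conference on Decision and Control}, pp. 2997--3002, 2017.

\bibitem{source}
F. Mehdifar, L. Lindemann, C. P. Bechlioulis, and D. V. Dimarogonas, ``Control of nonlinear systems under multiple time-varying output constraints: A single funnel approach,'' in \emph{IEEE Conference on Decision and Control}, pp. 6743--6748, 2023. Numbering refers to the extended version, arXiv:2307.06465.

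\bibitem{journal}
F. Mehdifar, L. Lindemann, C. P. Bechlioulis, and D. V. Dimarogonas, ``Low-complexity control for a class of uncertain MIMO nonlinear systems under generalized time-varying output constraints,'' arXiv:2401.03997, 2024.

\bibitem{hardsoft}
F. Mehdifar, C. P. Bechlioulis, and D. V. Dimarogonas, ``Robust closed-form control for MIMO nonlinear systems under generalized conflicting time-varying hard and soft constraints,'' arXiv:2510.11393, 2025.

\bibitem{namerikawa}
R. Namerikawa, A. Wiltz, F. Mehdifar, T. Namerikawa, and D. V. Dimarogonas, ``On the equivalence between prescribed performance control and control barrier functions,'' in \emph{American Control Conference}, 2024.

\bibitem{lanza}
L. Lanza, J. K\"ohler, D. Dennst\"adt, T. Berger, and K. Worthmann, ``A model-free approach to control barrier functions using funnel control,'' arXiv:2505.17887, 2025.

\bibitem{kirchhoff}
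J. Kirchhoff, ``On funnel control with star-shaped funnels,'' arXiv:2611.13824, 2026.

\bibitem{artstein}
Z. Artstein, ``The limiting equations of nonautonomous ordinary differential equations,'' \emph{Journal of Differential Equations}, vol. 25, pp. 184--202, 1977.

\bibitem{hale}
J. K. Hale, \emph{Ordinary Differential Equations}, 2nd ed. Krieger, 1980.

\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:suff}}
\label{app:lemma}

Case III is immediate. For the other two cases, fix any $v \in \R^N$ and put
\begin{equation*}
S(x) \coloneqq e^{-\nu A(v,x)} = \sum_{i=1}^N e^{-\nu(\phi_i(x)+v_i)}.
\end{equation*}
This function has the same critical points and minimizers as $-A(v,\cdot)$, so it suffices to show that $S$ is invex.

\textbf{Case I:} Each $\phi_i$ is concave, so $S$ is convex.

\textbf{Case II:} We have $S = G \circ h$, where $G : \R^m \to \R$ is a sum of exponentials of affine functions and hence convex. If $\nabla S(x) = J(x)^\top \nabla G(h(x))$ vanishes, then $\nabla G(h(x)) = 0$ by the rank condition. So $h(x)$ minimizes $G$, and $x$ minimizes $S$.

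\section{Proof of Theorem \ref{th:main}}
\label{app:theorem}

We use the following standard fact \cite[Section I.5]{hale}. Let $D$ be relatively open in $\Rpos \times \R^n$ and contain $(0,x_0)$. Let $F : D \to \R^n$ be continuous and locally Lipschitz in $x$, and let $w$ be bounded and piecewise continuous. Then $\dot x = F(t,x) + w(t)$, $x(0)=x_0$, has a unique maximal solution $x : [0,\tau) \to \R^n$ with graph in $D$. If $\tau < \infty$, this graph lies in no compact subset of $D$.

Apply this with $D = \{d > 0\}$ and $F = f + gu$, and write $d(t)$ for $d(t,x(t))$.

\textbf{\textit{Step 1: The state is bounded.}} By \eqref{eq:lip},
\begin{equation*}
\rlalph(t) < \alpha(t,x(t)) \leq \alphb(0,x(t)) + \|r(t) - r(0)\|.
\end{equation*}
Thus $\alphb(0,x(t))$ is bounded below, and by Assumption \ref{as:coercive}, $x(t)$ stays in a closed ball $K$. For almost all $t \in [0,\tau)$, the chain rule gives
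\begin{equation}\label{eq:ddot}
\dot d = \kappa\, (\ga)^\top g\, \ga + \Phi,
\end{equation}
where $\Phi \coloneqq (\nabla_v A)^\top \dot r + (\nabla_x A)^\top (f+w) - \dot{\rl}_\alpha$. Since $(r(t),x(t))$ stays in a compact set and $\dot r$, $w$, $\dot{\rl}_\alpha$ are bounded, $|\Phi| \leq M$ for some constant $M$.

\textbf{\textit{Step 2: If $\tau < \infty$, or if either hypothesis of (b) holds, then $\inf_{[0,\tau)} d > 0$.}} Suppose that the infimum is zero. Then there are times $t_j$ at which \eqref{eq:ddot} holds, with
\begin{equation*}
d(t_j) \to 0, \qquad \dot d(t_j) \leq 0.
\end{equation*}
Otherwise, for some $\theta>0$ we would have $\dot d > 0$ almost everywhere on $\{t : d(t) < \theta\}$, and $d$ could not fall below $\min\{d(0),\theta\}$.

Pass to a subsequence with $(r(t_j),x(t_j)) \to (v^*,x^*)$. By \eqref{eq:ddot} and \eqref{eq:gain}, at the times $t_j$ with $j$ large,
\begin{equation*}
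(\ga)^\top g\, \ga \leq M d(t_j)/k \to 0.
\end{equation*}
Taking the limit and applying Assumption \ref{as:g} at $x^*$ gives
\begin{equation*}
\nabla_x A(v^*,x^*) = 0.
\end{equation*}
Under \eqref{eq:uniform}, this is already a contradiction. In the other two cases, $-A(v^*,\cdot)$ is invex: either Assumption \ref{as:limit} applies, or $\tau<\infty$, so that $v^* \in r([0,\tau])$ and Assumption \ref{as:invex} applies. Hence $x^*$ maximizes $A(v^*,\cdot)$. Now \eqref{eq:margin} and \eqref{eq:lip} yield
\begin{align*}
\varsigma &\leq \alphaopt(t_j) - \alpha(t_j,x(t_j)) + d(t_j) \\
&\leq A(v^*,x^*) + \|r(t_j) - v^*\| - A(r(t_j),x(t_j)) + d(t_j).
\end{align*}
The right-hand side tends to zero, which contradicts $\varsigma>0$.

\textbf{\textit{Step 3: Conclusion.}} If $\tau$ were finite, then $d_* \coloneqq \inf_{[0,\tau)} d$ would be positive by Step 2. The graph of $x$ would then lie in the compact subset $\{(t,x) \in [0,\tau] \times K : d(t,x) \geq d_*\}$ of $D$, which is impossible. So $\tau = \infty$, and \eqref{eq:funnel} holds for all $t \geq 0$. The signals $x$, $y$, $\alpha$, $\ga$ are bounded by Step 1, $|\alphah|<1$, and $\epialph$, $\xialph$, $u$ are continuous on $\Rpos$. This proves (a).

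Under either hypothesis of (b), Step 2 and $b \geq \varsigma$ confine the bounded signals $d$ and $b$ to a compact subset of $(0,\infty)$. By \eqref{eq:signals}, \eqref{eq:u}, and \eqref{eq:sys}, the signals $\epialph$, $\xialph$, $u$, $\dot x$ are then bounded. This proves (b).

\section{Proof of Proposition \ref{prop:counter}}
\label{app:counter}

For $\sin t \geq 1/2$ and $0 \leq x \leq 1$, we have $1 \leq P(x) \leq 3$. So on this set, \eqref{eq:exalpha} shows that $\ln(14/13) \leq \alpha \leq \ln 4$ and that $\ga$ is bounded. Hence $|u(t,x)| \leq U$ there, for a constant $U$ that depends on $k$ but not on $c$. Let $c \geq U+1$.

By Theorem \ref{th:main}(a), the solution of \eqref{eq:explant} is global and satisfies $\alpha>0$. It is $\mathcal{C}^1$, so it cannot cross a level downward while $c+u$ is positive at that level. In particular, $u(t,0)=0$ gives $x(t) \geq 0$ for all $t$.

Put $t_j \coloneqq (2j+1)\pi$. On $[t_j - 5\pi/6,\, t_j - \pi/6]$, we have $\sin t \geq 1/2$, so $\dot x \geq 1$ whenever $x \leq 1$. This interval is longer than $1$, and therefore $x(t_j - \pi/6) \geq 1$.

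Fix $s \in (0,\pi/6)$. For $t \in [t_j - \pi/6,\, t_j - s]$, \eqref{eq:exalpha} gives
\begin{equation*}
\ln \frac{3+\sin s}{3+\delta(t)} \leq \alpha(t,1) \leq \ln 4, \qquad |\ga(t,1)| \leq \delta(t).
\end{equation*}
Thus $u(t,1)$ is defined on these intervals for large $j$, and it tends to zero uniformly on them as $j \to \infty$. Choose $j$ so large that $c + u(t,1) > 0$ on the $j$th interval. Then
\begin{equation}\label{eq:before}
x(t_j - s) \geq 1.
\end{equation}

Next, let $z \coloneqq x(t_j+s) \geq 0$. From $\alpha(t_j+s,z) > 0$ we get $P(z) < 3 - \sin s$, that is, $2(1-z)^3(3z+1) > \sin s$. This forces $z<1$, hence $3z+1 < 4$, and so
\begin{equation}\label{eq:after}
x(t_j + s) < 1 - \tfrac{1}{2} (\sin s)^{1/3}.
\end{equation}
By \eqref{eq:before}, \eqref{eq:after}, and the mean value theorem, at some time in $(t_j-s,\,t_j+s)$ we have
\begin{equation*}
c + u = \dot x < -\frac{(\sin s)^{1/3}}{4s}.
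\end{equation*}
The right-hand side tends to $-\infty$ as $s \to 0^+$, so $u$ is unbounded.

\end{document}
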